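\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bd}{\boldsymbol{d}}

\title{The Online Closure Principle for Data-Dependent Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
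\maketitle

\begin{abstract}
The online closure principle of Fischer, Bofill Roig and Brannath turns a predictable family of $\alpha$-level intersection tests into an online procedure with familywise error rate (FWER) at most $\alpha$. It treats the hypotheses as fixed. In online testing, however, the next hypothesis is often chosen in the light of earlier results, which makes the set of true hypotheses random. We extend the principle to this case. In an arbitrary model, if the tests keep their level given the information used to choose the hypotheses, the FWER is at most $\alpha(1+h/2)$, where $h$ is the entropy in bits of the set of true hypotheses. The original theorem is the case $h=0$, and the bound is optimal for every integer $h$. For conditionally valid $p$-values the FWER is also at most $\alpha(3/2+2\sqrt m)$, where $m$ is the expected number of false hypotheses. The worst case over $n$ hypotheses has exact order $\min\{1,\alpha\sqrt n\}$, even for monotone and consonant tests. Finally, we characterize the online procedures that keep the level $\alpha$ however the hypotheses are chosen.
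\end{abstract}

\noindent\textbf{Keywords:} online multiple testing, closure principle, familywise error rate, data-dependent hypotheses.

\section{Introduction}

Closed testing \cite{MPG} rests on one observation: a true hypothesis can only be rejected if the intersection of all true hypotheses is rejected. Fischer, Bofill Roig and Brannath \cite{FBB} carried this idea over to hypotheses that arrive in a stream. They proved that the closure of a predictable family of online $\alpha$-level intersection tests is an online procedure with familywise error rate (FWER) at most $\alpha$, and that every online procedure with FWER control has this form. Their hypotheses are fixed subsets of the model, so the set of true hypotheses is unknown but not random. Yet a platform trial may open an arm because of what earlier arms have shown, and an A/B test is usually designed after the previous one has been read. Which intersection is true then depends on the data, and a guarantee for each fixed intersection does not cover the selected one. How large can the FWER become, and which closed procedures are unaffected?

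Online testing goes back to Foster and Stine \cite{FS}, who required each test to be valid given the earlier outcomes. Online FWER control was developed in \cite{TR}. The principle of \cite{FBB} has since been extended to true discovery guarantees \cite{FR}, to the false discovery rate \cite{XFR} by way of e-closure \cite{XS}, and to evidence that keeps accumulating after a hypothesis has arrived \cite{dH}. These principles all work with a non-random set of true hypotheses. Fischer and Ramdas \cite{FR} remark that each hypothesis may be constructed from past data. We will see that this is harmless for tests built from supermartingales as in their algorithm, but not for general $\alpha$-level intersection tests. In adaptive clinical trials, hypotheses are modified or added by means of tests designed for this purpose, based on combination rules or conditional error functions \cite{MS,Hom,BKJ}. In adaptive data analysis, information measures bound the effect of choosing a statistic from the very data on which it is evaluated \cite{DFH,RZ,RRST}. The effect studied here is a different one, as it occurs even if every hypothesis is tested on fresh data.

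The main result of this paper is an online closure principle that does not require fixed hypotheses (Theorem \ref{thm:main}). It gives the bounds
\[
\FWER\le\alpha\Big(1+\frac h2\Big)\qquad\text{and}\qquad \FWER\le\alpha\Big(\frac32+2\sqrt m\Big),
\]
where $h$ is the entropy of the set of true hypotheses and $m$ is the expected number of false ones. The first bound holds in any model for tests that keep their level given the selection, and for fixed hypotheses it is the online closure principle of \cite{FBB}. The second needs a stronger level condition, which holds for conditionally valid $p$-values. Neither follows from the usual argument, which can lose a factor $2^h$. The first bound is optimal, and the second is asymptotically optimal up to a factor $\sqrt2$. In particular, data-dependent hypotheses can drive the FWER of an online closed procedure to one.

Section \ref{sec:setup} describes the setting, and Section \ref{sec:principle} states and proves the principle. Section \ref{sec:p} specializes it to $p$-values. There we prove the lower bounds (Section \ref{sec:lower}) and give a necessary and sufficient condition for an online procedure to need no correction (Section \ref{sec:exact}). Section \ref{sec:discussion} contains a discussion. In the Appendix we extend the entropy bound to the online e-closure principle of \cite{XFR}.

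\section{Online multiple testing with data-dependent hypotheses}\label{sec:setup}

As in \cite{FBB}, let $\mathcal P$ be a set of probability distributions on $(\Omega,\mathcal A)$ and let $(\F_i)_{i\ge0}$ be a filtration. An \emph{online procedure} is a sequence $\bd=(d_i)_{i\in\N}$ of $\{0,1\}$-valued random variables such that $d_i$ is $\F_i$-measurable, and $d_i=1$ means that the $i$-th hypothesis is rejected. We add a second filtration $(\G_i)_{i\in\N}$, where $\G_i\subseteq\mathcal A$ is the information on which the choice of the $i$-th hypothesis is based. We write $[n]=\{1,\dots,n\}$ and fix $\alpha\in(0,1)$.

\begin{definition}[Data-dependent hypotheses]
A sequence of \emph{data-dependent hypotheses} consists of maps $H_i:\Omega\to2^{\mathcal P}$ such that $\theta_i=\one\{\Prob\in H_i\}$ is $\G_i$-measurable for all $i\in\N$ and $\Prob\in\mathcal P$. The random set of true hypotheses is $I_0=\{i:\theta_i=1\}$. The hypotheses are \emph{fixed} if all $\G_i$ are trivial.
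\end{definition}

The main case is $\G_i=\F_{i-1}$. Smaller $\sigma$-fields arise when hypotheses are chosen in batches, or before the results of overlapping experiments are known. All our bounds hold for each $\Prob\in\mathcal P$ separately, so we fix $\Prob$ and omit it from the notation. Relations between random variables hold almost surely. Define
\[
\FWER(n)=\Prob\big(d_i=1\text{ for some }i\in I_0\cap[n]\big),\qquad
h_n=\Ent(\theta_1,\dots,\theta_n),\qquad m_n=\sum_{i\le n}\Prob(\theta_i=0),
\]
where $\Ent$ is the Shannon entropy in bits. All three are non-decreasing in $n$, and for $n=\infty$ we take their limits. We write $\FWER=\FWER(\infty)$. Clearly $m_n\le n$. If the rule for choosing hypotheses can produce at most $K$ different sequences, then $h_n\le\log_2K$ whatever $\Prob$ is.

\section{Online closure principle}\label{sec:principle}

From now on $I$ and $J$ denote finite subsets of $\N$. An \emph{online intersection test} $\phi_I$ is an $\F_{\max I}$-measurable random variable with values in $\{0,1\}$, and $\phi_\emptyset=0$. Following \cite{FBB}, a family $\bphi=(\phi_I)_I$ is \emph{predictable} if $\phi_{I\cap[i]}\le\phi_I$ for all $I$ and $i$. Its \emph{closed procedure} $\bd^{\bphi}$ is given by
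\[
d_i^{\bphi}=\min\{\phi_I:i\in I\}.
\]
For predictable families, including infinite index sets would not change this minimum \cite[Lemma 3.3]{FBB}.

We have to say what the level of $\phi_I$ means when it is not known at time $\min I$ which hypotheses will fill the later positions of $I$. Let
\[
I^\circ=\{i\in I:I\cap[i]\subseteq I_0\}
\]
be the longest initial segment of $I$ that consists of true hypotheses. The event $\{\phi_{I^\circ}=1\}$ says that the test along $I$ rejects before it meets a false hypothesis.

\begin{definition}[Conditional and stable level]\label{def:level}
Let $\bphi$ be a family of online intersection tests.
\begin{enumerate}
\item It has \emph{conditional level $\alpha$} if $\Prob(\phi_{I^\circ}=1\mid\G_{\min I})\le\alpha$ for all $I\ne\emptyset$.
\item It has \emph{stable level $\alpha$} if $\G_i=\F_{i-1}$ for all $i$, and $\E[L_n\phi_{I^\circ}]\le\alpha$ whenever $I\subseteq[n]$ and $(L_i)_{0\le i\le n}$ is a non-negative $(\F_i)$-martingale with mean one and $L_i=L_{i-1}$ for all $i\in I$.
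\end{enumerate}
\end{definition}

For fixed hypotheses, conditional level $\alpha$ says exactly that $\Prob(\phi_I=1)\le\alpha$ for all $I\subseteq I_0$. This is the assumption of \cite{FBB}. Stable level says that the test along $I$ stays valid if we change the distribution of the data arriving at steps outside $I$. It implies conditional level: take $L_i=\Prob(A\mid\F_i)/\Prob(A)$ with $A\in\F_{\min I-1}$. Both conditions concern one non-random set $I$ at a time. Section \ref{sec:p} shows that for tests based on $p$-values they follow from validity for fixed hypotheses.

\begin{theorem}[Online closure principle for data-dependent hypotheses]\label{thm:main}
Let $\bphi$ be a predictable family of online intersection tests. Then $\bd^{\bphi}$ is an online procedure, and the following holds for all $n\in\N\cup\{\infty\}$.
\begin{enumerate}
\item[(a)] If $\bphi$ has conditional level $\alpha$, then $\FWER(n)\le\alpha\,(1+h_n/2)$.
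\item[(b)] If $\bphi$ has stable level $\alpha$, then also $\FWER(n)\le\alpha\,(3/2+2\sqrt{m_n})$.
\end{enumerate}
\end{theorem}

Fixed hypotheses have $h_n=0$, so (a) contains the statement of \cite[Theorem 3.2]{FBB} on online closed procedures. In general, FWER control at level $\alpha$ is obtained by dividing the level of the tests by an upper bound for the factor in (a) or (b). For instance, a data-dependent choice among $K$ streams of hypotheses costs at most a factor $1+\frac12\log_2K$.

For (a), we cover $I_0$ by a few sets, each of which is known before its first hypothesis is tested. The sets come from forecasting $\theta_i$ and restarting after each wrong forecast. Mistakes are counted as in online learning \cite{Lit}, using the inequality of Hellman and Raviv \cite{HR}.

\begin{lemma}\label{lem:cover}
For every $n\in\N$ there are $\G_s$-measurable random sets $J_s\subseteq\{s,\dots,n\}$, $s\in[n]$, such that
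\[
I_0\cap[n]=\bigcup_{s\le n}J_s^\circ\qquad\text{and}\qquad\sum_{s\le n}\Prob(J_s\ne\emptyset)\le1+\frac{h_n}2.
\]
\end{lemma}

\begin{proof}
Write $\theta_{<i}=(\theta_1,\dots,\theta_{i-1})$. For $y\in\{0,1\}^{i-1}$ let $\pi_i(y)=\Prob(\theta_i=1\mid\theta_{<i}=y)$, defined arbitrarily if the condition has probability zero, and let $f_i(y)=\one\{\pi_i(y)\ge1/2\}$. Put
\[
S=\{1\}\cup\{i\le n:\theta_i\ne f_i(\theta_{<i})\}.
\]
By concavity, the entropy of a Bernoulli variable with mean $\pi$ is at least $2\min\{\pi,1-\pi\}$. Together with the chain rule this gives
\[
\E|S|\le1+\sum_{i\le n}\E\min\{\pi_i(\theta_{<i}),1-\pi_i(\theta_{<i})\}\le1+\frac12\sum_{i\le n}\Ent(\theta_i\mid\theta_{<i})=1+\frac{h_n}2.
\]
For $s\notin S$ let $J_s=\emptyset$. For $s\in S$, set $y_j=\theta_j$ for $j\le s$, continue recursively with $y_j=f_j(y_{<j})$ for $s<j\le n$, and let $J_s=\{j\in\{s,\dots,n\}:y_j=1\}$. Then $J_s$ is a function of $\theta_1,\dots,\theta_s$ and hence $\G_s$-measurable. At most $|S|$ of these sets are non-empty, and $J_s^\circ\subseteq I_0\cap[n]$ by definition.

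Conversely, let $i\in I_0\cap[n]$ and $s=\max(S\cap[i])$. The forecasts at times $s+1,\dots,i$ are correct, so $y_j=\theta_j$ for all $j\le i$. Thus $J_s\cap[i]=I_0\cap\{s,\dots,i\}$, and $i\in J_s^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
As in \cite{FBB}, predictability gives $d_i^{\bphi}=\min\{\phi_I:i\in I\subseteq[i]\}$, which is $\F_i$-measurable. For the bound it suffices to consider finite $n$. If some $i\in I_0\cap[n]$ is rejected, then $i\in J_s^\circ$ for some $s$, and hence $\phi_{J_s^\circ}=1$. For non-empty $J\subseteq\{s,\dots,n\}$, the event $\{J_s=J\}$ belongs to $\G_s\subseteq\G_{\min J}$. Therefore
\[
\FWER(n)\le\sum_{s\le n}\ \sum_{\emptyset\ne J\subseteq\{s,\dots,n\}}\E\big[\one\{J_s=J\}\,\Prob(\phi_{J^\circ}=1\mid\G_{\min J})\big]\le\alpha\sum_{s\le n}\Prob(J_s\ne\emptyset),
\]
and Lemma \ref{lem:cover} completes the proof.
\end{proof}

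For (b), fix $n\in\N$, assume stable level $\alpha$, and write $\E_i=\E[\,\cdot\mid\F_i]$. Let
\[
r_i=\theta_id_i^{\bphi}\prod_{j<i}(1-\theta_jd_j^{\bphi}),\qquad w_i=\frac{\E_{i-1}r_i}{\alpha}.
\]
The variable $r_i$ indicates that the first false rejection occurs at time $i$. Hence $\sum_{i\le n}\E w_i=\FWER(n)/\alpha$, and $w_i=0$ on $\{\theta_i=0\}$.

For $I\subseteq\{i+1,\dots,n\}$ we define $\F_i$-measurable variables $V_i^I$ backwards in time, by $V_n^\emptyset=0$ and
\begin{equation}\label{eq:V}
V_{i-1}^{I}=\operatorname{ess\,sup}(V_i^I\mid\F_{i-1}),\qquad V_{i-1}^{I\cup\{i\}}=w_i+\theta_i\,\E_{i-1}V_i^I .
\end{equation}
Here $\operatorname{ess\,sup}(V\mid\F_{i-1})$ is the smallest $\F_{i-1}$-measurable upper bound of $V$. All $V_i^I$ are non-negative and bounded. They measure how much of the error can be collected along $I$ by someone who controls the data at all other steps.

\begin{lemma}\label{lem:value}
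We have $V_i^I\le1$ for all $0\le i\le n$ and $I\subseteq\{i+1,\dots,n\}$.
\end{lemma}

\begin{proof}
Let $Y_I=\alpha^{-1}\sum_{j\in I^\circ}r_j$. At most one $r_j$ equals one, and $r_j=1$ with $j\in I^\circ$ implies $\phi_{I^\circ}=1$. Thus $Y_I\le\phi_{I^\circ}/\alpha$.

Fix $\delta>0$. We claim that for each $i$ and $I$ as in the lemma there are $\F_j$-measurable $\ell_j\ge0$, $i<j\le n$, with $\E_{j-1}\ell_j=1$, with $\ell_j=1$ for $j\in I$, and with
\begin{equation}\label{eq:tilt}
\E_i[\ell_{i+1}\cdots\ell_nY_I]\ge V_i^I-(n-i)\delta.
\end{equation}
This is trivial for $i=n$. Suppose that it holds for the pair $(i,I)$.

For the pair $(i-1,I\cup\{i\})$, take $\ell_i=1$. Since $Y_{I\cup\{i\}}=r_i/\alpha+\theta_iY_I$, the claim follows from \eqref{eq:tilt} and the second equation in \eqref{eq:V}.

For the pair $(i-1,I)$, let $B=\{V_i^I>V_{i-1}^I-\delta\}$ and $q=\Prob(B\mid\F_{i-1})$. Then $q>0$, because otherwise $V_{i-1}^I-\delta\one\{q=0\}$ would be a smaller upper bound of $V_i^I$. With $\ell_i=\one_B/q$ we get $\E_{i-1}[\ell_iV_i^I]\ge V_{i-1}^I-\delta$, and the claim follows again.

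Now let $A\in\F_i$ have positive probability. The martingale $L_j=\E_j[\one_A\ell_{i+1}\cdots\ell_n]/\Prob(A)$ satisfies the conditions of Definition \ref{def:level} for $I$. Hence \eqref{eq:tilt} yields $\E[V_i^I\mid A]\le\E[L_nY_I]+n\delta\le1+n\delta$. As $A$ and $\delta$ are arbitrary, the lemma follows.
\end{proof}

We now average over a sparse random set $I$, using a potential of exponential weights type \cite{CL}. The key point is that the many steps outside $I$, where \eqref{eq:V} takes a supremum, make up for the few steps inside $I$, where it only takes a mean. A trade-off of this kind underlies the bounds of Goldreich, Goldwasser and Linial \cite{GGL} for selection protocols with dishonest players.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Again it suffices to consider finite $n$. Let $\eta>0$ and $\varepsilon=1/(1+\eta)$, and define
\[
Z_i=\sum_{I\subseteq\{i+1,\dots,n\}}\varepsilon^{|I|}(1-\varepsilon)^{n-i-|I|}\exp(\eta V_i^I).
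\]
Then $Z_n=1$, and $1\le Z_i\le e^\eta$ by Lemma \ref{lem:value}. We show that, for $I\subseteq\{i+1,\dots,n\}$,
\begin{equation}\label{eq:step}
(1-\varepsilon)\exp(\eta V_{i-1}^I)+\varepsilon\exp(\eta V_{i-1}^{I\cup\{i\}})\ \ge\ (1-\varepsilon)^{1-\theta_i}\,e^{\varepsilon\eta w_i}\ \E_{i-1}\exp(\eta V_i^I).
\end{equation}
On $\{\theta_i=0\}$ this holds because $w_i=0$ and $V_{i-1}^I\ge V_i^I$.

To treat $\{\theta_i=1\}$, let $\Delta=V_{i-1}^I-V_i^I$ and $\bar\Delta=\E_{i-1}\Delta$. By Lemma \ref{lem:value}, $\Delta\in[0,1]$. Convexity and $1-e^{-\eta}\ge\eta/(1+\eta)=\varepsilon\eta$ give $e^{-\eta\Delta}\le1-(1-e^{-\eta})\Delta\le1-\varepsilon\eta\Delta$. Consequently,
\[
\E_{i-1}\exp(\eta V_i^I)\le\exp(\eta V_{i-1}^I)\,(1-\varepsilon\eta\bar\Delta)\le\exp\{\eta(V_{i-1}^I-\varepsilon\bar\Delta)\}.
\]
On $\{\theta_i=1\}$ we have $V_{i-1}^{I\cup\{i\}}=V_{i-1}^I-\bar\Delta+w_i$. By convexity, the left-hand side of \eqref{eq:step} is therefore at least $\exp\{\eta(V_{i-1}^I-\varepsilon\bar\Delta+\varepsilon w_i)\}$. This proves \eqref{eq:step}.

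Multiply \eqref{eq:step} by $\varepsilon^{|I|}(1-\varepsilon)^{n-i-|I|}$ and sum over $I$. Taking logarithms and using Jensen's inequality, we obtain
\[
\log Z_{i-1}\ge\varepsilon\eta w_i-(1-\theta_i)\log(1+1/\eta)+\E_{i-1}\log Z_i.
\]
Taking expectations and summing over $i$ gives
\[
\eta\ge\E\log Z_0\ge\varepsilon\eta\,\frac{\FWER(n)}\alpha-m_n\log(1+1/\eta).
\]
Since $(1+x)\log(1+x)\le x+x^2/2$ for $x\ge0$, it follows that
\[
\frac{\FWER(n)}\alpha\le1+\eta+m_n\Big(1+\frac1\eta\Big)\log\Big(1+\frac1\eta\Big)\le1+\eta+\frac{m_n}\eta+\frac{m_n}{2\eta^2}.
\]
Choose $\eta=\sqrt{m_n}$, or let $\eta\downarrow0$ if $m_n=0$.
\end{proof}

\section{Online closed testing with $p$-values}\label{sec:p}

In this section $\phi_I$ is a Borel function of $(p_1,\dots,p_{\max I})$, and $d_i$ is a Borel function of $(p_1,\dots,p_i)$, unless stated otherwise. Predictability is required at every point, and filtrations are completed.

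\begin{definition}[Experiment]
An \emph{experiment} is a filtered probability space with $\F_i$-measurable $p_i\in[0,1]$ and $\F_{i-1}$-measurable $\theta_i\in\{0,1\}$, $i\in\N$, such that
\[
\Prob(p_i\le x\mid\F_{i-1})\le x\quad\text{on }\{\theta_i=1\}\qquad(x\in[0,1]).
\]
It is \emph{uniform} if equality holds. We set $\G_i=\F_{i-1}$. A family $\bphi$ has \emph{level $\alpha$ for fixed hypotheses} if $\Prob(\phi_I=1)\le\alpha$ in every experiment with $I_0=I$.
\end{definition}

This is the situation in which each hypothesis is chosen from the past and then tested on fresh data. Nothing is assumed about the $p$-values of false hypotheses.

Suppose that $\phi_I$ depends only on $(p_i)_{i\in I}$ and has size at most $\alpha$ for independent uniform $p$-values. Then it has size at most $\alpha$ in every uniform experiment with $I_0=I$. If $\phi_I$ is also non-increasing, the same holds in every experiment with $I_0=I$. Indeed, we may replace the $p_i$, $i\in I$, by independent uniform variables one at a time, starting with the last, and no replacement decreases $\E\phi_I$.

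\begin{prop}\label{prop:stable}
A predictable family with level $\alpha$ for fixed hypotheses has stable level $\alpha$ in every experiment. The same is true if both the assumption and the conclusion are restricted to uniform experiments.
\end{prop}

\begin{proof}
Let $I$ and $(L_i)$ be as in Definition \ref{def:level}, and let $d\mathbb Q=L_n\,d\Prob$. For $i\in I$ we have $L_i=L_{i-1}$, so the conditional distribution of $p_i$ given $\F_{i-1}$ is the same under $\mathbb Q$ as under $\Prob$, $\mathbb Q$-almost surely. Adjoin independent uniform variables $U_1,U_2,\dots$, and let $\tilde p_i=U_i$ if $i\in I$ and $\theta_i=0$, and $\tilde p_i=p_i$ otherwise. Under $\mathbb Q$, with the filtration $\F_i\vee\sigma(U_1,\dots,U_i)$, the sequence $\tilde p$ is an experiment in which we may declare $I$ to be the set of true hypotheses. It is uniform if the original experiment is. The sequences $p$ and $\tilde p$ agree up to time $\max I^\circ$. By predictability, $\phi_{I^\circ}(p)=\phi_{I^\circ}(\tilde p)\le\phi_I(\tilde p)$, and the right-hand side has $\mathbb Q$-expectation at most $\alpha$.
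\end{proof}

\begin{corol}\label{cor:all}
Let $\bd$ be any online procedure with $\FWER\le\alpha$ in all experiments in which $I_0$ is non-random. Then, in every experiment,
\[
\FWER(n)\le\alpha\min\{1+h_n/2,\ 3/2+2\sqrt{m_n}\}.
\]
\end{corol}

\begin{proof}
As in \cite[Theorem 3.5]{FBB}, the family $\phi_I=\max_{i\in I}d_i$ is predictable, has level $\alpha$ for fixed hypotheses, and satisfies $\bd^{\bphi}=\bd$. Apply Proposition \ref{prop:stable} and Theorem \ref{thm:main}.
\end{proof}

\begin{remark}\hphantom{1}
\begin{enumerate}
\item Theorem \ref{thm:main}(a) does not need fresh data. Suppose only that $\Prob(p_i\le x\mid\G_i)\le x$ on $\{\theta_i=1\}$, and that $\bphi$ is predictable and valid for arbitrarily dependent $p$-values. Replace $p_i$ by $1$ when $i\in I$ and $\theta_i=0$. The modified $p$-values with indices in $I$ are valid given any event in $\G_{\min I}$. As in the proof of Proposition \ref{prop:stable}, $\bphi$ therefore has conditional level $\alpha$.
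\item The usual proof of the closure principle bounds the FWER by $\Prob(\phi_{I_0}=1)$, which can be exponentially larger than the bound in Theorem \ref{thm:main}(a). Let $K=2^h\le1/\alpha$, and let $k(p_1)$ be uniform on $\{2,\dots,K+1\}$ when $p_1$ is uniform. Let $\phi_I=1$ if and only if the two smallest elements of $I$ are $1$ and $k(p_1)$, and $p_{k(p_1)}\le K\alpha$. This family is predictable and has level $\alpha$ for fixed hypotheses in uniform experiments. If $I_0=\{1,k(p_1)\}$, then $h_\infty=h$ and $\Prob(\phi_{I_0}=1)=2^h\alpha$.
\end{enumerate}
\end{remark}

\subsection{Optimality of the bounds}\label{sec:lower}

A family $\bphi$ is \emph{consonant} if $\phi_I=1$ implies that there is an $i\in I$ with $\phi_J=1$ for all $J\subseteq I$ containing $i$. Consonance is the condition under which \cite{FBB} obtain short-cuts. It offers no protection against data-dependent hypotheses.

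\begin{theorem}\label{thm:lower}
In each of the following statements the family $\bphi$ is predictable and consonant, and the FWER is that of $\bd^{\bphi}$.
\begin{enumerate}
\item[(a)] Let $h\ge0$ be an integer and $n=2^{h+1}-1$. There are data-dependent hypotheses with $h_n=h$ and a family of conditional level $\alpha$ such that
\[
\FWER(n)=\min\{1,\alpha(1+h/2)\}.
\]
There are also a uniform experiment with $h_n=h$ and a family of stable level $\alpha$ such that $\FWER(n)=1-(1-\alpha)(1-\alpha/2)^h$. This is asymptotic to $\alpha(1+h/2)$ as $\alpha\to0$.
\item[(b)] For every $n\in\N$ there are an experiment and a family with level $\alpha$ for fixed hypotheses, in which each $\phi_I$ is a non-increasing function of $(p_i)_{i\in I}$, such that
\[
\FWER(n)\ge1-(1-\alpha/5)^{\lfloor\sqrt n\rfloor}.
\]
\item[(c)] Let $m>0$ and $\kappa<\sqrt{1+2m}$. There are $n\in\N$ and a uniform experiment with $m_n\le m$ such that, for all sufficiently small $\alpha$, some family of stable level $\alpha$ has $\FWER(n)\ge\kappa\alpha$.
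\end{enumerate}
\end{theorem}

By (b) and Corollary \ref{cor:all}, the largest possible $\FWER(n)$ of a procedure with level $\alpha$ for fixed hypotheses is within absolute constant factors of $\min\{1,\alpha\sqrt n\}$, uniformly in $\alpha$ and $n$.

All the examples come from one construction. Take weights $\gamma_1,\dots,\gamma_n\in[0,1]$ and \emph{veto sets} $T_s=T_s(p_s)\subseteq\{s+1,\dots,n\}$. Call $I\subseteq[n]$ \emph{compatible} if $u\notin T_s$ for all $s<u$ in $I$. Define
\begin{equation}\label{eq:veto}
\alpha_i^I=\alpha\gamma_i\,\one\{I\cap[i]\text{ is compatible}\},\qquad\phi_I=\one\{p_i\le\alpha_i^I\text{ for some }i\in I\},
\end{equation}
and put $\phi_I=\phi_{I\cap[n]}$ for other $I$. These are tests of the $\alpha$-adjustment type of \cite[Section 4]{FBB}. Let
\[
\Gamma=\max_{I\subseteq[n]}\ \sum_{i\in I}\gamma_i\,\Prob(I\cap[i]\text{ is compatible}),
\]
with probabilities computed for independent uniform $p$-values. The \emph{veto experiment} is generated by independent uniform variables $U_i$. It has $p_i=\theta_iU_i$, where $\theta_i=0$ if and only if $i\in T_s$ for some $s<i$ with $\theta_s=1$. One may think of an analyst who has two candidate hypotheses at each step, one true and one false, and picks the second after a veto.

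\begin{lemma}\label{lem:veto}
The family \eqref{eq:veto} is predictable and consonant. If $\Gamma\le1$, each $\phi_I$ has size at most $\alpha$ for independent uniform $p$-values, and $\bphi$ has stable level $\alpha$ in the veto experiment. In that experiment, a true hypothesis $H_i$, $i\le n$, is rejected if and only if $p_i\le\alpha\gamma_i$.
\end{lemma}

\begin{proof}
Predictability holds because $\alpha_i^I$ depends on $I$ only through $I\cap[i]$. Consonance holds because $\alpha_i^J\ge\alpha_i^I$ for $i\in J\subseteq I$. The level $\alpha_i^I$ is a function of the $p_s$ with $s\in I$ and $s<i$, so the union bound shows that the size is at most $\alpha\Gamma$. Stable level follows from Proposition \ref{prop:stable}.

Let $i\in I_0$ and $p_i\le\alpha\gamma_i$, and let $i\in I\subseteq[i]$. If $I$ contains a false hypothesis $j$, then $p_j=0\le\alpha_j^I$. Otherwise $I\subseteq I_0$, so $I$ is compatible and $p_i\le\alpha_i^I$. In both cases $\phi_I=1$, and hence $d_i^{\bphi}=1$. The converse follows from $d_i^{\bphi}\le\phi_{\{i\}}$.
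\end{proof}

The first example uses a random path in a tree, a device familiar from adaptivity gaps in stochastic probing \cite{GNS}.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Identify $[n]$ with the nodes of the complete binary tree of depth $h$, numbered level by level. Inner nodes have weight $1/2$ and leaves have weight $1$. An inner node $s$ selects one of its children according to the value of $c_s=\one\{p_s\le1/2\}$, and it vetoes all later nodes outside the subtree of that child. A leaf vetoes all later nodes.

Let $I=\{i_1<i_2<\cdots\}$ be non-empty, and let $k$ be maximal such that each of $i_2,\dots,i_k$ is a descendant of its predecessor in $I$. The set $\{i_1,\dots,i_l\}$ is compatible with probability $2^{-(l-1)}$ if $l\le k$, and it is never compatible if $l>k$. Since $i_1,\dots,i_{k-1}$ are inner nodes, the sum defining $\Gamma$ is at most $\sum_{l<k}2^{-l}+2^{-(k-1)}=1$.

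In the veto experiment, $I_0\cap[n]$ is a uniformly distributed path from the root to a leaf, so $h_n=h$. The $p$-values along this path are independent and uniform. Lemma \ref{lem:veto} now gives the second statement.

For the first statement, let the $c_s$ instead be independent fair coins, with $c_s$ observed at step $s$. Define the veto sets, the tests \eqref{eq:veto} and the $\theta_i$ from these coins as before, and let $\G_i=\sigma(c_s:s<i)$. Take one uniform variable $U$, independent of the coins. Let $U_i$ be the fractional part of $U-\alpha\,\mathrm{depth}(i)/2$, and let $p_i=\theta_iU_i$.

If $\phi_{I^\circ}=1$, then for some $i\in I\cap[n]$ the set $I\cap[i]$ is compatible and $U_i\le\alpha\gamma_i$. The variable $U_i$ is uniform and independent of the coins. Compatibility of $I\cap[i]$ depends only on $(c_s)_{s\in I}$, which is independent of $\G_{\min I}$. Hence the conditional level is at most $\alpha\Gamma\le\alpha$. Predictability, consonance and the description of the rejections follow as in Lemma \ref{lem:veto}. Along the true path, the events $\{U_i\le\alpha\gamma_i\}$ correspond to consecutive arcs for $U$ modulo one, of total length $\alpha(1+h/2)$. This gives the stated FWER.
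\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $k=\lfloor\sqrt n\rfloor$. It suffices to use the first $k^2$ hypotheses. Split them into $k$ consecutive blocks of size $k$, and let $\gamma_i=1/(2k)$. Let $T_s$ be the remainder of the block of $s$ if $p_s>1-1/k$, and let $T_s=\emptyset$ otherwise. Each $\phi_I$ is then non-increasing.

A set of $l$ indices that meets $b\le k$ blocks is compatible with probability $(1-1/k)^{l-b}$. Therefore
\[
\Gamma\le\frac1{2k}\Big(k+\sum_{j\ge1}(1-1/k)^j\Big)<1,
\]
and the family has level $\alpha$ for fixed hypotheses.

In the veto experiment the blocks are independent. Within a block, the hypotheses are true up to and including the first one with $U_i>1-1/k$. Put $a=\alpha/(2k)$. For $k\ge2$, Lemma \ref{lem:veto} shows that a block contains a false rejection with probability
\[
\sum_{j=0}^{k-1}a\,(1-a-1/k)^j=\frac\alpha{\alpha+2}\big\{1-(1-a-1/k)^k\big\}\ge\frac\alpha3(1-e^{-1})\ge\frac\alpha5.
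\]
For $k=1$ this probability is $\alpha/2$. The claim follows by independence.
\end{proof}

Part (c) is proved in the Appendix.

\begin{remark}
The $p$-values equal to zero only simplify the calculations. One may replace $\alpha_i^I$ by $\max\{\alpha_i^I,\delta\}$ and give the false hypotheses any $p$-values with $\Prob(p_i\le\delta\mid\F_{i-1})\ge1-\delta$, for example from a large Gaussian shift. The sizes then increase, and the FWER decreases, by at most $n\delta$.
\end{remark}

\subsection{Procedures that need no correction}\label{sec:exact}

For fixed hypotheses, an online closed procedure corresponds to one test martingale for each intersection and each distribution in it \cite{FR}. Such a martingale may depend on the whole index set, including its future elements. The next theorem shows that data-dependent hypotheses rule out exactly this dependence. It also shows that a single non-increasing process then suffices for all intersections. Let $\mathcal N$ be the set of probability measures $\nu$ on $[0,1]$ with $\nu([0,x])\le x$ for all $x$.

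\begin{theorem}\label{thm:exact}
For an online procedure $\bd$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\FWER\le\alpha$ in every experiment.
\item[(ii)] $\bd=\bd^{\bphi}$ for a predictable family $\bphi$, and there are universally measurable functions $M_I\ge\phi_I$ of $(p_1,\dots,p_{\max I})$ such that $M_\emptyset\le\alpha$ is a constant and, at every point,
\[
\int M_{I\cup\{i\}}\,\nu(dp_i)\le M_I\qquad(I\subseteq[i-1],\ \nu\in\mathcal N).
\]
\item[(iii)] There are universally measurable functions $W_i\ge0$ of $(p_1,\dots,p_i)$ such that, at every point, $\alpha\ge W_0\ge W_1\ge\cdots$ and
\[
\int\max\{d_i,W_i\}\,\nu(dp_i)\le W_{i-1}\qquad(i\in\N,\ \nu\in\mathcal N).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(ii). Let $\phi_I=\max_{i\in I}d_i$, so that $\bphi$ is predictable and $\bd^{\bphi}=\bd$. Let $M_I=\max\{\phi_I,W_{\max I}\}$, with $\max\emptyset=0$. Take $I\subseteq[i-1]$. Where $\phi_I=1$, we have $M_{I\cup\{i\}}=M_I=1$. Where $\phi_I=0$, we have $M_{I\cup\{i\}}=\max\{d_i,W_i\}$, and its integral is at most $W_{i-1}\le W_{\max I}=M_I$.

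(ii)$\Rightarrow$(i). Let $X_i=M_{I_0\cap[i]}$. On $\{\theta_i=0\}$ we have $X_i=X_{i-1}$. On $\{\theta_i=1\}$ the conditional distribution of $p_i$ given $\F_{i-1}$ lies in $\mathcal N$, so $\E[X_i\mid\F_{i-1}]\le X_{i-1}$. Thus $(X_i)$ is a non-negative supermartingale with $X_0\le\alpha$. A false rejection at time $i$ implies $X_i\ge\phi_{I_0\cap[i]}=1$, and Ville's inequality gives (i).

The implication (i)$\Rightarrow$(iii) is proved in the Appendix.
\end{proof}

The process $W_i$ is the largest probability of a future false rejection. It is thus a conditional error function in the sense of \cite{MS}, maximized over all later choices of hypotheses, and its construction parallels that of Snell envelopes for fork-convex families \cite{RRLK}. A particular process of this kind is tracked by the exhaustive ADDIS principle \cite{FBB2}.

\begin{corol}\label{cor:adj}
Let $\alpha_i^I\ge0$ be a Borel function of $(p_1,\dots,p_{i-1})$ that depends on $I$ only through $I\cap[i]$, and let $\phi_I=\one\{p_i\le\alpha_i^I\text{ for some }i\in I\}$. If $\sum_{i\in I}\alpha_i^I\le\alpha$ at every point and for every $I$, then $\bd^{\bphi}$ has $\FWER\le\alpha$ in every experiment.
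\end{corol}

\begin{proof}
Condition (ii) holds with $M_I=\alpha+\sum_{i\in I}\big(\one\{p_i\le\alpha_i^I\}-\alpha_i^I\big)$.
\end{proof}

In particular, closed Alpha-Spending and the Online-Graph of \cite{FBB} remain valid for data-dependent hypotheses. The supermartingale argument also covers the products of sequential e-values in \cite{FR}, with $M_I$ equal to $\alpha$ times the product along $I$, stopped once $M_I\ge1$. By contrast, the tests \eqref{eq:veto} satisfy the Bonferroni constraint only in expectation. This is enough for fixed hypotheses but not for data-dependent ones.

\section{Discussion}\label{sec:discussion}

The assumption of fixed hypotheses cannot simply be dropped from the online closure principle. Without it, the closure of valid, monotone and consonant tests can have FWER close to one, although each hypothesis is tested on fresh data. Closed testing nevertheless retains a guarantee, which deteriorates only linearly in the entropy of the set of true hypotheses and, for fresh data, only with the square root of the expected number of false ones. This leaves two ways of designing a procedure. One can use arbitrary intersection tests and correct their level by Theorem \ref{thm:main}, or one can use tests that satisfy Theorem \ref{thm:exact}(ii) and apply no correction.

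The entropy bound is exact, but the square-root bound is not. For large $m$ our results place the optimal factor between $(\sqrt2+o(1))\sqrt m$ and $(2+o(1))\sqrt m$, and we have not determined the constant. We also do not know whether the square-root bound extends to the false discovery rate. Its proof uses that the contribution of a hypothesis to the error is known as soon as that hypothesis has been tested.

\appendix
\section{Appendix}

\subsection*{Online closure principle for FDR control}

Lemma \ref{lem:cover} is not specific to the FWER. Let $\FDP_I(R)=|I\cap R|/\max\{|R|,1\}$. Following \cite{XFR}, consider $\F_{\max I}$-measurable variables $E_I\ge0$ with $E_\emptyset=0$ and $E_{I\cap[i]}\le E_I$ for all $I$ and $i$, and let
\[
\mathcal C_t=\{R\subseteq[t]:\FDP_I(R)\le\alpha E_I\text{ for all }I\subseteq[t]\}.
\]

\begin{theorem}
If $\E[E_{I^\circ}\mid\G_{\min I}]\le1$ for all $I\neq\emptyset$, then for all $n\in\N\cup\{\infty\}$,
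\[
\E\Big[\sup_{t\le n}\max_{R\in\mathcal C_t}\FDP_{I_0}(R)\Big]\le\alpha\,(1+h_n/2).
\]
For every integer $h\ge0$ with $\alpha(1+h/2)\le1$, equality holds in an example with $h_n=h$.
\end{theorem}

\begin{proof}
By monotone convergence we may assume that $n$ is finite. For $t\le n$ and $R\in\mathcal C_t$, Lemma \ref{lem:cover} gives
\[
\FDP_{I_0}(R)\le\sum_{s\le n}\FDP_{J_s^\circ\cap[t]}(R)\le\alpha\sum_{s\le n}E_{J_s^\circ\cap[t]}\le\alpha\sum_{s\le n}E_{J_s^\circ}.
\]
As in the proof of Theorem \ref{thm:main}(a), $\E[E_{J_s^\circ}]\le\Prob(J_s\ne\emptyset)$, and the bound follows. For equality, take $E_I=\phi_I/\alpha$ in the first example of Theorem \ref{thm:lower}(a). Then $d_i^{\bphi}=1$ implies $\{i\}\in\mathcal C_i$, so the left-hand side is at least $\FWER(n)$.
\end{proof}

For fixed hypotheses, the bound is \cite[Theorem 1]{XFR}.

\subsection*{Omitted proofs}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
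Let $\mu=(1+2m)^{-1/2}$ and $B,D\in\N$, and put $\delta=(1-\mu)/B$ and $v_j=\mu+j\delta$. The stream consists of $B$ blocks of size $D$, labelled $B,B-1,\dots,1$ in the order of their arrival, followed by one hypothesis of weight $\mu$. In block $j$ all weights equal $g_j$, and each index vetoes each later index of the same block independently with probability $c_j$, where
\[
g_j=\frac{2\delta v_{j-1}}{\mu D},\qquad c_j=\frac{2\delta v_{j-1}}{(\mu D)^2}.
\]
For large $D$ both numbers are less than one, and the vetoes of $s$ can be realized as a step function of a uniform $p_s$. In the veto experiment,
\[
m_n\le\sum_{j=1}^Bc_j\frac{D^2}2=\frac1{\mu^2}\sum_{j=1}^B\delta v_{j-1}\le\frac1{\mu^2}\int_\mu^1v\,dv=m.
\]

Let $\Gamma_j$ be the maximum defining $\Gamma$, restricted to sets contained in the blocks $j,\dots,1$ and the last hypothesis. We show by induction that $\Gamma_j\le v_j+g_1+\dots+g_j$. We have $\Gamma_0=\mu=v_0$. For the step to $j$, abbreviate $g=g_j$, $c=c_j$, $v=v_{j-1}$ and $a_l=(1-c)^{l(l-1)/2}$. For a set with $k$ elements in block $j$, independence of the vetoes shows that the sum defining $\Gamma_j$ is at most
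\[
g\sum_{l=1}^ka_l+a_k\Gamma_{j-1}\le f(k)+g_1+\dots+g_{j-1},\qquad\text{where }f(k)=g\sum_{l=1}^ka_l+a_kv.
\]
We have $f(0)=v$ and, since $(1-c)^{-k}\ge1+ck$,
\[
f(k+1)-f(k)=a_{k+1}\big\{g-v\big((1-c)^{-k}-1\big)\big\}\le\max\{g-vck,0\}.
\]
Summing over $k\ge0$ gives $\sup_kf(k)\le v+g+g^2/(2vc)=v+g+\delta=v_j+g_j$. This completes the induction. Hence $\Gamma\le1+2/(\mu D)$, and after dividing all weights by this number we have $\Gamma\le1$.

With the rescaled weights, let $G=\sum_i\gamma_i\Prob(\theta_i=1)$. The last hypothesis is always true, so
\[
G\ge\frac{\mu+D\sum_jg_j-m\max_jg_j}{1+2/(\mu D)}\ \longrightarrow\ \mu+\frac2\mu\sum_{j=1}^B\delta v_{j-1}\qquad(D\to\infty).
\]
As $B\to\infty$, the limit tends to $\mu+(1-\mu^2)/\mu=\sqrt{1+2m}$. Fix $B$ and $D$ such that $G>\kappa$. By Lemma \ref{lem:veto}, the FWER is the probability of the union of the events $\{\theta_i=1,U_i\le\alpha\gamma_i\}$. The second Bonferroni inequality gives
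\[
\FWER(n)\ge\alpha G-\frac{\alpha^2}2\Big(\sum_i\gamma_i\Big)^2,
\]
which exceeds $\kappa\alpha$ for small $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}, (i)$\Rightarrow$(iii)]
We use the following facts about bounded upper semianalytic functions on Borel spaces \cite[Propositions 7.45, 7.47, 7.48 and 7.50]{BS}. Such functions include the bounded Borel functions and are universally measurable. The class is closed under integration against Borel kernels and under suprema over one argument. These suprema are attained up to any $\delta>0$ by universally measurable selectors. Finally, a sequence of universally measurable kernels defines a probability measure on the product space.

Let $\mathcal U$ be the set of pairs $(\theta,\nu)$, where $\theta\in\{0,1\}$ and $\nu$ is a probability measure on $[0,1]$, with $\nu\in\mathcal N$ if $\theta=1$. Since $\mathcal N$ is weakly closed, $\mathcal U$ is compact and metrizable. For $n\in\N$ define $W_n^n=0$ and
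\[
W_{i-1}^n=\sup_{(\theta,\nu)\in\mathcal U}\int\max\{\theta d_i,W_i^n\}\,\nu(dp_i)\qquad(i=n,\dots,1).
\]
By induction, $W_i^n$ is an upper semianalytic function of $(p_1,\dots,p_i)$ with values in $[0,1]$, and $W_i^n\le W_i^{n+1}$. Taking $\theta=0$ and point masses shows that $W_i^n\le W_{i-1}^n$. Taking $\theta=1$ shows that $\int\max\{d_i,W_i^n\}\,\nu(dp_i)\le W_{i-1}^n$ for all $\nu\in\mathcal N$. By monotone convergence, both inequalities also hold for the universally measurable limits $W_i=\lim_nW_i^n$.

It remains to show that $W_0^n\le\alpha$. For $i\le n$ choose universally measurable functions $(\theta_i,\nu_i)$ of $(p_1,\dots,p_{i-1})$ that attain the supremum up to $\delta$, and draw $p_i$ from $\nu_i$. For $i>n$ put $\theta_i=0$ and $p_i=1$. With the completed natural filtration, this is an experiment. Let $R_i=\max_{i<j\le n}\theta_jd_j$, with $R_n=0$. Since $\theta_id_i$ is binary and $\F_i$-measurable, we have $\E[R_{i-1}\mid\F_i]=\max\{\theta_id_i,\E[R_i\mid\F_i]\}$. Backward induction gives $\E[R_i\mid\F_i]\ge W_i^n-(n-i)\delta$. By (i), $W_0^n\le\E R_0+n\delta\le\alpha+n\delta$. Let $\delta\downarrow0$.
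\end{proof}

\end{document}
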